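# Uniqueness and Stability Bounds for Sparse Fourier Sampling at Consecutive Prime Rates

Claude

*Autonomous unpublished manuscript*

*Abstract*—The Deterministic Sparse Fourier Transform (DSFT) samples an $N$-bandwidth signal with $B$ non-zero frequencies at more than $B$ consecutive prime rates, and so takes $\Omega(B^2)$ samples. We ask how many such rates are needed when the reconstruction method is arbitrary. Let $B=\lfloor N^\alpha\rfloor$ with $0<\alpha<32/63$. We prove that noiseless samples at a suitable run of $B^{1/2+o(1)}$ consecutive primes determine every such signal. The number of samples is $N^{1/2+o(1)}B^{63/64}$, which is polynomially below both $B^2$ and $N$ when $32/65<\alpha<32/63$. This is a uniqueness theorem, and we give no fast decoder. Conversely, consider runs of primes with average gap at most about $2\ln N$ and sum at most $N/\ln^3N$. Such a run needs $B^{1/3-o(1)}$ primes for uniqueness. To tolerate noise of size $N^{-O(1)}$, it needs $B/\mathrm{polylog}(N)$ primes and $B^2/\mathrm{polylog}(N)$ samples. We also deduce that a non-zero function on an $X\times X$ grid whose line sums vanish for $K$ integer slopes has at least $K^2X^{-o(1)}$ non-zero values.

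*Index Terms*—Sparse Fourier transforms, Aliasing, Discrete tomography, Number theory, Algebraic curves

## I. INTRODUCTION

A wideband signal with few non-zero frequencies can be acquired by several slow analog-to-digital converters (ADCs) running in parallel. Each converter reveals the spectrum folded modulo its rate. DSFT [1], [2] uses consecutive primes $q_1<\dots<q_K$, and small multiples of them, as rates. For $B=\Theta(N^\alpha)$ with $\alpha<1/2$, Iwen and Spencer [1] showed that it takes $\Theta(B^2\log^3N/\log\log N)$ samples, or $\Theta(B^2\log N)$ if slow reconstruction is acceptable. They also noted that a larger starting prime can help, since $K=2B\lfloor\log_{q_1}N\rfloor+1$ primes suffice. For sub-Nyquist rates, this count never falls below $2B+1$.

The other worst-case guarantees that we know for this kind of sampling [3]–[5] also use a number of rates at least proportional to $B$. Bailey, Iwen, and Spencer [4] proved a quadratic measurement lower bound for designs with low coherence, but it does not apply to arbitrary reconstruction methods. Fewer measurements suffice for random supports [6] and for the Walsh–Hadamard transform [7]. Prony's method needs only $2B$ samples, but takes them at the Nyquist spacing. None of these results says how much DSFT's own samples determine.

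In this paper, we show that the answer depends on the precision of the samples. With exact samples, $K$ sufficiently large and closely spaced rates determine $K^2N^{-o(1)}$ frequencies (Theorem 11). For consecutive primes, this reduces the number of ADCs to $B^{1/2+o(1)}$. It also lowers the exponent of the sample count when $\alpha$ is near $1/2$ (Corollary 12). With $O(\log N)$ bits of precision, no decoder gains more than logarithmic factors from a run of primes of ordinary density (Corollary 16).

The proof treats aliasing at nearby rates as tomography on a cylinder. In the plane, Rényi's classical argument [8] shows that $K$ projections determine $K-1$ points. For prescribed lattice directions, the best general bound that we know, due to Alpers and Larman [9], is still linear in $K$. Matoušek, Přívětivý, and Škovroň [10] obtained a nearly exponential bound, but for generic directions. Corollary 13 gives a nearly quadratic bound for every set of integer slopes on grids of polynomial size.

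## II. PRELIMINARIES

After a modulation, an $N$-bandwidth signal has the form
$$f(x)=\sum_{0\le\omega<N}c_\omega e^{i\omega x},\qquad c_\omega\in\mathbb C.$$
We put $c_\omega=0$ for all other integers $\omega$. The signal is *$B$-sparse* if at most $B$ coefficients are non-zero. An ADC of rate $q$ records $f(2\pi k/q)$ for $0\le k<q$. A signal is *invisible* to a set of rates if all of its recorded values are zero. Taking DFTs and differences of signals gives the following.

**Fact 1.** *A signal is invisible to the rate $q$ if and only if its coefficients sum to zero on each residue class modulo $q$. A set of rates distinguishes all $B$-sparse signals if and only if no non-zero $2B$-sparse signal is invisible to it.*

We call a run $q_1<\dots<q_K$ of consecutive primes *short* if $q_K-q_1\le2K\ln N$. By the estimate for $q_K$ in [1, Section IV], DSFT's run is short when $B=\Theta(N^\alpha)$, $\alpha<1/2$, and $N$ is large. DSFT samples at the rates $pq_j$ for certain multipliers $p=O(\ln N)$.

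We write points of the plane as $(a,b)$, and call $a$ the *column* and $b$ the *row*. Let $\mathcal H$ be a set of $K$ integers. A function $g:\mathbb Z^2\to\mathbb C$ is a *ghost* for $\mathcal H$ if, on every line with slope in $\mathcal H$, it has finitely many non-zero values and they sum to zero.

Suppose that our rates are $Q+h$ for $h\in\mathcal H$. A step of $(1,h)$ increases $aQ+b$ by $Q+h$, so Fact 1 has the following consequence.

**Fact 2.** *If $f$ is invisible and has exactly $n$ non-zero frequencies, then $g(a,b)=c_{aQ+b}$ is a ghost for $\mathcal H$, and $g(a-1,b+Q)=g(a,b)$. Its support lies on $n$ lines $aQ+b=\omega$, and any $Q$ consecutive rows contain exactly $n$ support points.*

A finitely supported function $u$ *annihilates* a polynomial $G$ if $\sum_Pu(P)G(P)=0$. Curves are algebraic curves in $\mathbb C^2$, and irreducibility is over $\mathbb C$.

Section III collects lemmas about ghosts and curves. Section IV proves the uniqueness theorem. Sections V and VI construct signals that limit what can be recovered from exact and noisy samples, respectively.

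## III. REQUIRED LEMMAS

We first record three known estimates.

**Lemma 3.**

*(a) A non-zero integer of absolute value at most $X$ has $X^{o(1)}$ divisors.*

*(b) There is an absolute constant $C$ such that, for $X\ge3$, an irreducible curve of degree $d$ has at most $Cd^2X^{2/d}(\ln X)^C$ integer points in $[-X,X]^2$.*

*(c) Among $m$ points on an irreducible curve of degree $d\ge3$, the number of pairs spanning one of $K$ given slopes is*
$$O_d\big(m^{7/6}K^{2/3}+m^{3/2}+m^{1/2}K\big).$$

Part (a) is classical. Part (b) follows from the bound of Binyamini, Cluckers, and Novikov [11] for rational points of height at most $X$. (A curve not defined over $\mathbb Q$ has at most $d^2$ rational points by Bézout's theorem.) Part (c) is the collinear triple bound of Raz, Sharir, and de Zeeuw [12, Theorem 6.1], applied after a projective transformation to two copies of the curve and the line at infinity. Its exceptional case, in which the union of the curves is a line or a cubic, cannot occur here.

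The next lemma is standard.

**Lemma 4.** *(a) If $a_1,\dots,a_s$ are distinct integers and $h_1,\dots,h_s$ are distinct integers, then $\det(y^{a_ih_j})$ vanishes at $y=1$ to order exactly $s(s-1)/2$.*

*(b) A non-zero finitely supported ghost for $K$ slopes meets more than $K$ columns and annihilates every polynomial of degree less than $K$.*

*Proof:* For (a), put $y=e^t$ and expand in powers of $t$. By the Cauchy–Binet formula, the lowest term is $t^{s(s-1)/2}$ times the product of two Vandermonde determinants, divided by $\prod_{k<s}k!$.

For (b), let $G_a(y)=\sum_bg(a,b)y^b$. The ghost property says that $\sum_ay^{-ah}G_a(y)=0$ for each slope $h$. If there were at most $K$ columns, part (a) would force every $G_a$ to vanish. The ghost also annihilates each $(b-ha)^j$. For $j<K$, these polynomials span the forms of degree $j$. ∎

The following is a Cayley–Bacharach statement of the kind proved by Ellia and Peskine [13]. We include a proof of the form that we need.

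**Lemma 5.** *Let $D$ be a positive integer. Suppose that a non-zero function with finite support $T$ annihilates every polynomial of degree at most $2D$, and that $|T|<D^2/2$. Then $T$ is covered by irreducible curves of total degree at most $2|T|/D$, where each curve of degree $d$ contains at least $dD/2$ points of $T$.*

*Proof:* We begin with an interpolation fact. If $G_1,G_2$ are coprime of degrees $d_1,d_2$, and $P$ is a common zero, then some polynomial of degree at most $d_1+d_2$ vanishes at all their other common zeros but not at $P$.

To see this, homogenize, and choose a linear form $\lambda$ that vanishes at no common zero. On the line $\lambda=0$, the forms $G_1,G_2$ restrict to coprime binary forms. These generate all binary forms of degree at least $d_1+d_2-1$. Hence any form of such a degree is congruent modulo $(G_1,G_2)$ to $\lambda$ times a form of degree one less. We may therefore start with any form that separates $P$ from the other common zeros and lower its degree as required.

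By hypothesis, no polynomial of degree at most $2D$ is non-zero at exactly one point of $T$. We will also use
$$\binom{D+2}{2}-\binom{D-s+2}{2}\ge\frac{sD}{2}\qquad(0\le s\le D).\tag{1}$$

Let $V\ne0$ be the space of polynomials of degree at most $D$ that vanish on $T$. Let $G$ be their greatest common divisor, of degree $s$. Counting dimensions with (1) gives $s\le2|T|/D$.

Suppose that $G(P)\ne0$ for some $P\in T$. The space $V/G$ has no common factor, so it contains two coprime polynomials. Both vanish wherever $G\neq0$ on $T$. Interpolating and multiplying by $G$ gives a polynomial of degree at most $2(D-s)+s$ that is non-zero on $T$ only at $P$. This is impossible, so $G$ vanishes on $T$.

Replace $G$ by a minimal divisor that still vanishes on $T$. Let $G_1$ be an irreducible factor of degree $d$, and let $T_1$ be the part of $T$ where $G/G_1\ne0$. This set is non-empty and lies on $G_1=0$. If $|T_1|<dD/2$, then by (1) some $G_2$ of degree at most $D$ vanishes on $T_1$ and is not divisible by $G_1$. Interpolating and multiplying by $G/G_1$ again isolates one point of $T$, in degree at most $s+D\le2D$. Hence $|T_1|\ge dD/2$. ∎

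**Lemma 6.** *For each $d$ there is $c_d>0$ such that the following holds for $K$ sufficiently large in terms of $d$. Let $T$ be a non-empty set of at most $c_dK^2$ integer points on an irreducible curve of degree $d$ defined over $\mathbb Q$. Given any $K$ slopes, some point of $T$ is joined to other points of $T$ by fewer than $3K/4$ of them.*

*Proof:* Suppose not, and put $m=|T|\ge3K/4$. The case $d=1$ is clearly impossible. If $d\ge3$, then Lemma 3(c), divided by $mK$, gives
$$1=O_d\big((m/K^2)^{1/6}+(m/K^2)^{1/2}+m^{-1/2}\big).$$
This fails when $c_d$ is small and $K$ is large.

Let $d=2$. Over a field $k$ with $[k:\mathbb Q]\le2$, an affine change of variables takes the conic to $v=u^2$ or $uv=1$. The chord between the points with coordinates $u$ and $u'$ has slope $u+u'$ or $-1/(uu')$, respectively. Thus $T$ embeds in the group $k$ or $k^*$, which we write additively, and two chords are parallel exactly when their endpoints have equal sums.

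The subgroup generated by $T$ is finitely generated and has at most six torsion elements. It therefore has a homomorphism $\psi$ to $\mathbb R$ whose kernel has at most six elements. Let $P$ maximize and $P'$ minimize $\psi$ on $T$. At least $K/2$ slopes occur both on a chord from $P$ and on a chord from $P'$. For such a slope, the common sum $\sigma=P+R=P'+R'$, with $R,R'\in T$, satisfies
$$\psi(P)+\psi(P')\le\psi(\sigma)\le\psi(P')+\psi(P).$$
There are at most six such sums, so $K\le12$, a contradiction. ∎

Our last lemma uses the determinant method of Bombieri and Pila [14].

**Lemma 7.** *Let $(a_i,b_i)$, $1\le i\le8$, be integer points in distinct columns, and let $A\ge2$ and $H\ge1$. Consider the integer points $(a,b)$ such that, for every $i$, we have $0<|a-a_i|\le A$ and*
$$h_i:=\frac{b-b_i}{a-a_i}\in\mathbb Z\cap[0,H).$$
*These points are covered by $O(H^{1/2}\ln A)$ irreducible curves of degree at most $8$.*

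*Proof:* Let $0<\delta\le1/2$. Group the points by the nearest $a_i$ and by the range $[2^j,2^{j+1})$ containing $|a-a_i|$. Split each group into $O(1/\delta)$ pieces on which $a$ varies by at most $\delta2^j$. There are $O(\delta^{-1}\ln A)$ pieces.

Fix a piece and a point $(a_0,b_0)$ in it, and relabel so that $a_1$ is nearest. Write $a=a_0+(a_0-a_1)t$ and $z=h_1/H$. Then $|t|\le\delta$ and $|z|\le1$ on the piece. From $b-b_i=b_1-b_i+h_1(a-a_1)$, we obtain
$$\frac{h_i}{H}=\frac{\gamma_i+\theta_i(1+t)z}{1+\theta_it},\qquad\theta_i=\frac{a_0-a_1}{a_0-a_i},\quad\gamma_i=\frac{b_1-b_i}{H(a_0-a_i)}.$$
Here $|\theta_i|\le1$, and the slope conditions at $(a_0,b_0)$ give $|\gamma_i|\le2$. Hence each of $1,h_1/H,\dots,h_8/H$ is a series in the monomials $t^j$ and $t^jz$, with coefficients bounded by $2$.

Form the determinant of these nine functions at any nine points of the piece, and expand by multilinearity. Terms with a repeated monomial vanish. Nine distinct monomials have total degree in $t$ at least
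$$0+0+1+1+2+2+3+3+4=16.$$
The determinant of the integer vectors $(1,h_1,\dots,h_8)$ is therefore $O(H^8\delta^{16})$. It is zero if $\delta$ is a small constant times $H^{-1/2}$.

Thus a non-trivial relation $\lambda_0+\sum_i\lambda_ih_i=0$ holds throughout the piece. Multiplying by $\prod_i(a-a_i)$ gives a polynomial of degree at most $8$. Substituting $a=a_i$ shows that it could be identically zero only if $\lambda_1=\dots=\lambda_8=0$, and then $\lambda_0=0$ as well. Its irreducible factors give the curves. ∎

## IV. UNIQUENESS AND MEASUREMENT BOUNDS

Fix $\epsilon>0$, and let $N$ be large. In this section, implied constants and $o(1)$ terms may depend on $\epsilon$. Let $Q$ and $H$ be positive integers with
$$Q\le N,\qquad24NH\le Q^2.\tag{2}$$
Take $K$ rates $Q+h$, where $h\in\mathcal H\subseteq[0,H)$. Suppose, for a contradiction, that some invisible signal has $n$ non-zero frequencies, where
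$$1\le n\le N^{-\epsilon}\min\left\{K^2,\ \frac{Q^2K^{9/8}}{NH^{17/16}}\right\}.\tag{3}$$
In particular, $K\ge N^{\epsilon/2}$ is large. Let $g$ be the ghost from Fact 2, with support $S$, and put
$$A=\lceil N/Q\rceil+2,\qquad\ell=AH\le\frac{4NH}{Q}\le\frac Q6,\qquad d_0=\max(8,\lceil4/\epsilon\rceil).$$
Points of $S$ with $|b|\le2Q$ have $|a|\le A$.

Two distinct points of $S$ are *$h$-partners* if they span a line of slope $h\in\mathcal H$. Since line sums vanish, every point has an $h$-partner for every $h\in\mathcal H$. Partners are fewer than $A$ columns and fewer than $\ell$ rows apart. For an interval $I$, let $S(I)$ be the set of points of $S$ with row in $I$, and let $I^+$ be $I$ extended by $\ell$ at both ends.

We first show that a curve of low degree contains few points of $S$ unless it is a vertical line. We then cut the periodic ghost at a sparse place, so that Lemma 5 produces a curve with many points.

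**Lemma 8.** *Let $\Gamma$ be an irreducible curve of degree $d\le d_0$ that is not a vertical line. For every interval $I\subseteq[-2Q,2Q]$,*
$$|\Gamma\cap S(I)|\le d_0^2+N^{o(1)}\frac{|S(I^+)|}{K}.$$

*Proof:* We may assume that the left side exceeds $d^2$. By Bézout's theorem, $d^2+1$ of these points determine the equation $G=0$ of $\Gamma$ up to a scalar. By Cramer's rule, we may take $G$ to have integer coefficients of size $N^{O(1)}$.

If $d\ge2$, then $\Gamma$ meets each line $aQ+b=\omega$ at most $d$ times, so $|\Gamma\cap S|\le dn$. All these points have coordinates of size $N^{O(1)}$, since $a$ is a root of the non-zero integer polynomial $G(a,\omega-aQ)$.

Let $P\notin\Gamma$ be an integer point of size $N^{O(1)}$. If $P+m(1,h)\in\Gamma$ with $m,h\in\mathbb Z$, then $m$ divides $G(P)\ne0$. Each $m$ accounts for at most $d$ points, because $\Gamma$ is not a vertical line. By Lemma 3(a), $P$ has at most $N^{o(1)}$ partners on $\Gamma$.

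Call a point of $\Gamma\cap S$ *exposed* if, for at least $K/8$ slopes $h\in\mathcal H$, it has no $h$-partner on $\Gamma$. An exposed point has at least $K/8$ partners off $\Gamma$. Double counting shows that, for any interval $J$ with endpoints of size $N^{O(1)}$,
$$\#\{\text{exposed points in }S(J)\}\le N^{o(1)}|S(J^+)|/K.\tag{4}$$

It remains to show that every point of $\Gamma\cap S$ is exposed. This is clear if $d=1$. For $d\ge2$, let $T$ be the set of points that are not exposed, and let $(a,b)\in T$. This point has partners on $\Gamma$ for more than $7K/8$ slopes. They lie in $S(J)$ with $J=[b-\ell,b+\ell]$, and $|S(J^+)|\le n$. By (3) and (4), fewer than $K/8$ of them are exposed.

Thus every point of $T$ has partners in $T$ for at least $3K/4$ slopes. Since $|T|\le d_0K^2N^{-\epsilon}$, Lemma 6 forces $T$ to be empty. ∎

**Lemma 9.** *For some integer $\beta\in[0,Q)$, the set $S([\beta-4\ell,\beta+4\ell])$ meets fewer than $K^{1/3}$ columns.*

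*Proof:* Put $\kappa=N^{-\epsilon/2}K^{1/8}H^{-1/16}$. Since $H\ge K$, we have $\kappa\le K^{1/16}$. Let $I=[\beta-4\ell,\beta+4\ell]$. Averaging over $\beta$ and using (3), we may arrange that
$$|S(I^{++})|\le13\ell n/Q\le\kappa K.\tag{5}$$

Suppose that $U\subseteq S(I)$ consists of $s=\lceil K^{1/3}\rceil$ points in distinct columns. Let $W=S(I^+)$. Form a bipartite graph by joining each $P\in U$ to one $h$-partner in $W$ for each $h\in\mathcal H$. It has $sK$ edges. Also $K\le|W|\le\kappa K$, so $\kappa\ge1$.

Let $w_a$ be the number of points of $W$ in column $a$, and let $k_{P,a}$ be the number of these that are joined to $P$. If two points of column $a$ are both joined to $P=(a',b')$, then $a-a'$ divides the difference of their rows. Since $a'$ determines $P\in U$, Lemma 3(a) gives
$$\sum_{P\in U}k_{P,a}(k_{P,a}-1)\le N^{o(1)}w_a^2.$$
By the Cauchy–Schwarz inequality,
$$\sum_a\sum_{P\in U}\max(k_{P,a}-1,0)\le N^{o(1)}s^{1/2}\kappa K\le sK/2.$$
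We may therefore keep at least $sK/2$ edges in such a way that the neighbors of each $P\in U$ lie in distinct columns.

The average degree in $W$ is now at least $s/(2\kappa)\ge16$. By convexity, the number of pairs consisting of an $8$-element subset of $U$ and a common neighbor is
$$\Omega\big((sK)^8/|W|^7\big)=\Omega(s^8K\kappa^{-7}).$$
So some eight points of $U$ have $\Omega(K\kappa^{-7})$ common neighbors, all in distinct columns.

Lemma 7 covers these neighbors by $O(H^{1/2}\ln N)$ irreducible curves of degree at most $8$. A vertical line contains at most one of them. By Lemma 8 and (5), any other such curve contains at most $\kappa N^{o(1)}$. Hence
$$\kappa^8\ge KH^{-1/2}N^{-o(1)},$$
contrary to the definition of $\kappa$. ∎

**Lemma 10.** *There is a function $u$, supported in $S([\beta,\beta+Q))$, that meets more than $K/2$ columns and annihilates every polynomial of degree at most $K/2$.*

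*Proof:* Let $\mathcal C$ be the set of columns in Lemma 9, and put $s=|\mathcal C|<K^{1/3}$. Write $g_a(b)=g(a,b)$, and let $y$ act on sequences by $(yv)(b)=v(b+1)$.

Suppose that $|b-\beta|\le3\ell$ and $h\in\mathcal H$. A point $(a,b+ah)\in S$ satisfies $0\le a(Q+h)+b<N$, so $|a|\le A$. Its row is then within $4\ell$ of $\beta$, and $a\in\mathcal C$. Therefore
$$\sum_{a\in\mathcal C}(y^{ah}g_a)(b)=0\qquad(h\in\mathcal H,\ |b-\beta|\le3\ell).\tag{6}$$

If $s=0$, set $\Delta=1$. Otherwise, since $K\ge s^2$, we can choose $h_1<\dots<h_s$ in $\mathcal H$ with $h_s-h_1\le H/s$. Set
$$\Delta(y)=\det\big(y^{a(h_j-h_1)}\big)_{1\le j\le s,\ a\in\mathcal C}.$$
All minors of this matrix involve only powers $y^k$ with $|k|\le\ell$. Applying its adjugate to (6) gives $\Delta y^{ah_1}g_a=0$ for $|b-\beta|\le2\ell$ and $a\in\mathcal C$. Hence
$$(\Delta g_a)(b)=0\qquad(|b-\beta|\le\ell).\tag{7}$$
Equation (7) also holds for $a\notin\mathcal C$, because then $g_a$ vanishes within $4\ell$ of $\beta$.

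The function $\Delta g$ is a combination of vertical translates of $g$, so it is a ghost with the same period. It is non-zero because $\Delta\ne0$ by Lemma 4(a) and each $g_a$ has finite support. Its support lies in the strip $-\ell\le aQ+b<N+\ell$. Two support points on a line with slope in $\mathcal H$ are therefore fewer than $\ell$ rows apart.

By (7) and periodicity, $\Delta g$ vanishes within $\ell$ of both row $\beta$ and row $\beta+Q$. Its restriction $g^*$ to the rows $[\beta,\beta+Q)$ is thus a non-zero finitely supported ghost.

Let $g^0$ be the restriction of $g$ to the same rows, and define
$$\Pi(a)=\prod_{a'\in\mathcal C}(a-a')(a-a'+1),\qquad u=\Pi g^0.$$
In any column where $\Pi\ne0$, the function $g$ vanishes within $4\ell$ of both cuts. In those columns, restriction commutes with $\Delta$. It follows that
$$\Delta u=\Pi g^*.$$
By Lemma 4(b), the right side meets more than $K-2s$ columns and annihilates all polynomials of degree less than $K-2s$. In particular, $u$ meets more than $K/2$ columns.

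A finitely supported function annihilates the polynomials of degree less than $k$ exactly when its generating function vanishes to order at least $k$ at $(1,1)$. By Lemma 4(a), applying $\Delta$ raises that order by exactly $s(s-1)/2$. The order for $u$ is therefore at least $K-2s-s(s-1)/2>K/2$. ∎

We can now reach the contradiction. Apply Lemma 5 to $u$ with $D=\lfloor K/4\rfloor$, noting that $u$ has at most $n<D^2/2$ support points. The resulting curves have total degree at most $10KN^{-\epsilon}$. Since $u$ meets more than $K/2$ columns, one of these curves is not a vertical line. If its degree is $d$, it contains at least $dD/2$ points of $S([\beta,\beta+Q))$.

If $d\le d_0$, Lemma 8 and (3) give
$$D/2\le d_0^2+KN^{-\epsilon+o(1)}.$$
If $d>d_0$, Lemma 3(b) with $X=4N$ gives
$$D/2\le dN^{\epsilon/2+o(1)}\le KN^{-\epsilon/2+o(1)}.$$
Both are false for large $N$. Hence (3) is impossible, and we have proved our main theorem.

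**Theorem 11.** *Let $\epsilon>0$, let $N$ be sufficiently large in terms of $\epsilon$, and let $Q,H$ be positive integers with $Q\le N$ and $24NH\le Q^2$. A non-zero $N$-bandwidth signal that is invisible to $K$ distinct integer rates in $[Q,Q+H)$ has more than*
$$N^{-\epsilon}\min\left\{K^2,\ \frac{Q^2K^{9/8}}{NH^{17/16}}\right\}$$
*non-zero frequencies.*

**Corollary 12.** *Fix $0<\alpha<32/63$ and $0<\epsilon<1/10$, and let $N$ be sufficiently large. Put*
$$B=\lfloor N^\alpha\rfloor,\qquad K=\lceil B^{1/2}N^\epsilon\rceil,\qquad Q_0=N^{1/2+\epsilon}B^{31/64}.$$
*The interval $[Q_0,2Q_0]$ contains a short run of $K$ consecutive primes. Exact samples at any such run distinguish all $B$-sparse $N$-bandwidth signals. The number of samples is $O(N^{1/2+2\epsilon}B^{63/64})$.*

*Proof:* By the Prime Number Theorem, the interval contains at least $Q_0/(2K\ln N)$ disjoint runs of $K$ primes. One of them must be short.

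For any short run, take $Q=q_1$ and $H=\lceil3K\ln N\rceil$. Condition (2) holds. The two quantities in Theorem 11, including the factor $N^{-\epsilon}$, are at least $BN^\epsilon$ and $BN^\epsilon/(4\ln N)^{17/16}$. Both exceed $2B$, so Fact 1 applies. There are at most $2KQ_0$ samples. ∎

The exponent $1/2+63\alpha/64$ is less than $2\alpha$ when $\alpha>32/65$, and less than $1$ when $\alpha<32/63$. Section V of [1] asks how large $B$ can be before DSFT needs $N$ samples. Its analysis stops near $\sqrt N$, whereas consecutive primes still give uniqueness with fewer than $N$ samples for every fixed $\alpha<32/63$.

Theorem 11 also yields the planar statement mentioned in Section I.

**Corollary 13.** *Let $\epsilon>0$, and let $X$ be a sufficiently large integer. A non-zero ghost for $K$ integer slopes that is supported in $[0,X)^2$ has at least $K^2X^{-\epsilon}$ support points.*

*Proof:* Each slope joins two support points, so it satisfies $|h|<X$. In particular, $K<2X$. Take $Q=X^6$, $H=2X$, and $N=2X^7$, and give the frequency $a(Q+X)+b$ the coefficient $g(a,b)$ for $0\le a,b<X$.

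This frequency is congruent to $b-ah$ modulo $Q+X+h$, so the signal is invisible to the rates $Q+X+h$. Condition (2) holds, and the minimum in Theorem 11 equals $K^2$. Apply that theorem with $\epsilon/8$. ∎

## V. SAMPLING: LIMITS WITH EXACT SAMPLES

The number of primes in Corollary 12 cannot be reduced much below $B^{1/3}$. This follows from the classical product ghost of discrete tomography [15].

**Theorem 14.** *Let $q_1,\dots,q_K\in[Q,Q+H)$ be integer rates with $\sum_jq_j<N$. Some non-zero $N$-bandwidth signal with at most $(K+1)KH$ non-zero frequencies is invisible to them. Consequently, a short run of primes with sum less than $N$ distinguishes all $B$-sparse signals only if*
$$K=\Omega\big((B/\ln N)^{1/3}\big).$$

*Proof:* The signal $\prod_j(1-e^{iq_jx})$ is non-zero and invisible. Its frequencies are less than $N$ and have the form $aQ+b$ with $0\le a\le K$ and $0\le b\le K(H-1)$. For a short run, take $Q=q_1$ and $H=q_K-q_1+1=O(K\ln N)$, and apply Fact 1. ∎

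## VI. SAMPLING: LIMITS WITH NOISY SAMPLES

Much sparser signals can be almost invisible, even when DSFT's multipliers are included. Our example uses powers of the Dirichlet kernel, as in lower bounds for super-resolution [16], at two different scales.

**Theorem 15.** *Let $M,Q,H,r$ be positive integers with $N\ge8Mr(Q+H)$. There is an $N$-bandwidth signal $f$, with at most $64M^2Hr^2$ non-zero frequencies and with $\max|f|=1$, such that $|f|\le2^{-r}$ at every sample point of every rate $pq$ with $1\le p\le M$ and $Q\le q<Q+H$.*

*Proof:* Let $\|\theta\|$ be the distance from $\theta$ to the nearest integer, and put
$$\Phi_m(\theta)=\Big(\frac1m\sum_{j=0}^{m-1}e^{2\pi ij\theta}\Big)^r.$$
Then $\Phi_m(0)=1$, $|\Phi_m|\le1$, and $|\Phi_m(\theta)|\le2^{-r}$ whenever $\|\theta\|\ge1/m$. With $\theta_0=1/(2M(Q+H))$, define
$$f(2\pi\theta)=\Phi_{8MH}(\theta-\theta_0)\,\Phi_{8M}\big(Q(\theta-\theta_0)\big).$$
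Its frequencies are $j+Qj'$ with $0\le j<8MHr$ and $0\le j'<8Mr$. This gives the sparsity and bandwidth claims. Also $f(2\pi\theta_0)=1$.

Consider a sample point $\theta=k/(pq)$, with the integer $k$ chosen so that $|\theta-\theta_0|\le1/2$. If $|\theta-\theta_0|\ge1/(8MH)$, the first factor is at most $2^{-r}$ in absolute value.

Suppose instead that $|\theta-\theta_0|<1/(8MH)$. No sample point lies in $(0,2\theta_0)$, so $\theta_0\le|\theta-\theta_0|<1/(8MH)$. This forces $Q>H$, and hence
$$\frac1{4M}\le q\theta_0\le\frac1{2M}.$$
The number $q\theta=k/p$ is either an integer or at least $1/M$ from every integer. Thus $\|q(\theta-\theta_0)\|\ge1/(4M)$, and
$$\|Q(\theta-\theta_0)\|\ge\frac1{4M}-H|\theta-\theta_0|\ge\frac1{8M}.$$
In this case the second factor is at most $2^{-r}$ in absolute value. ∎

We say that a set of rates *tolerates noise $\eta$* if some procedure has the following property. Given the samples of any $B$-sparse signal with $\max|f|\le1$, each perturbed by at most $\eta$, it returns an approximation to $f$ with uniform error less than $1/2$. We place no restriction on its runtime.

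**Corollary 16.** *Fix $C\ge1$, and let $N$ be sufficiently large. Let $q_1<\dots<q_K\le N/\ln^3N$ be a short run of primes. Suppose that each $q_j$ is used at one or more rates $pq_j$ with $1\le p\le C\ln N$. If these rates tolerate noise $N^{-C}$, then $K=\Omega_C(B/\ln^5N)$, and there are $\Omega_C(B^2/\ln^{10}N)$ distinct sample points.*

*Proof:* Apply Theorem 15 with
$$Q=q_1,\quad H=q_K-q_1+1,\quad M=\lceil C\ln N\rceil,\quad r=\lceil C\log_2N\rceil.$$
Its bandwidth condition holds for large $N$. After perturbation, both the resulting signal and the zero signal can produce all-zero data. They differ by $1$ at some point, so the former cannot be $B$-sparse. Therefore
$$B<64M^2Hr^2=O_C(K\ln^5N).$$

The grid of rate $pq_j$ contains the grid of rate $q_j$, and grids of distinct prime rates share only the origin. There are thus at least $\sum_j(q_j-1)\ge K^2/2$ sample points. ∎

For $C\ge2$ and $B=\Theta(N^\alpha)$ with $\alpha<1/2$, this is sharp up to logarithmic factors. Noise $\eta$ changes each normalized DFT entry by at most $\eta$. The median estimator of [1, Section VI] then has error at most $\sqrt2\eta$ in each coefficient, so it tolerates noise $N^{-2}$.

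Theorem 15 also shows that Corollary 12 requires high precision. For the rates used there, with $\epsilon<\alpha/4$, we may take $M=1$ and $r=\lfloor B^{1/4}N^{-\epsilon}\rfloor$. No decoder for those rates tolerates noise $2^{-r}$.

## VII. CONCLUSION

Let $B=\lfloor N^\alpha\rfloor$ with $0<\alpha<1/2$, and consider short runs of consecutive primes with sum at most $N/\ln^3N$. If inverse-polynomial noise must be tolerated, the ADC and sample counts of Iwen and Spencer are optimal up to logarithmic factors, whatever the starting prime or decoder. With exact samples, the least number of primes lies between $B^{1/3-o(1)}$ and $B^{1/2+o(1)}$, and the number of samples can be polynomially less than $B^2$ once $\alpha>32/65$.

We have not closed the gap between the exponents $1/3$ and $1/2$, and our uniqueness proof gives no efficient reconstruction algorithm. For $\alpha\le32/65$, Corollary 12 saves converters but not samples. The lower bounds rely on the rates being close together, and they do not limit designs with scattered rates.
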